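# Identifying Treatment Effects by Pooling Outcomes across Two, Three or Four Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limited-pooling bounds of Lee and Weidner weight each outcome by the treatment statuses of a few other units in the same covariate cell. We ask what is gained by using the outcomes of those units as well. The researcher assumes only unconfoundedness and bounded outcomes. We study regular populations in which the within-cell outcome distributions happen to lie in a one-parameter exponential family and the propensity score varies with the two cell means. There, pooling treatment statuses leaves a gap at every order, while pooling outcomes can close it. We find the smallest cell size that point-identifies the average treatment effect. It is two, three or four according to whether the sufficient statistic ranges over a line, a half-line or a bounded interval. The one exception is that two becomes three unless the log-odds of treatment are additive in the cell means. For binary outcomes no finite size suffices, apart from algebraic special cases. We also give a confidence interval that is valid in every population and shrinks to a point whenever the effect is identified.

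## 1 Introduction

Unconfoundedness is most credible when the conditioning cells are small, as with siblings or with units that agree on a long list of covariates. In small cells the propensity score cannot be estimated, and a cell without treated units may reflect either chance or a failure of overlap. The average treatment effect (ATE) is then usually only bounded, as in Manski (1990) and Chernozhukov et al. (2013).

Lee and Weidner (2026), henceforth LW, show how to tighten such bounds. They weight each outcome by a function of the treatment statuses of $q$ units in its cell. Their bounds are valid without overlap, and for $q\ge2$ they collapse to a point when the propensity score equals a reference value chosen by the researcher. The weights never use the outcomes of the other units.

This paper asks whether that restriction matters. If cells are confounded, their outcomes carry information about their propensity scores. Can a fixed number of units per cell then point-identify the ATE, with no assumptions beyond those of LW? If so, how many are needed?

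We make two contributions. The first is an exact answer for populations whose within-cell outcome distributions lie in a one-parameter exponential family and whose propensity score is a function of the two cell means. The minimal cell size is two, three or four, depending on the support of the sufficient statistic and on whether the log-odds of treatment are additive (Theorem 1). For example, with beta-regression outcomes and selection on the cell's mean gain, pairs suffice under a logit link, while a probit link requires triples. In these same populations, no bound that pools only treatment statuses is tight at any order (Proposition 3).

The researcher neither knows nor assumes the exponential family. Competing explanations of the data may have arbitrary outcome distributions and may violate overlap. The data themselves rule them out.

The second contribution concerns inference. We give a confidence interval that is valid in finite samples under the assumptions of LW and that shrinks to a point in all the identified cases. It has limitations. We show that with pairs no valid interval can shrink faster than a power of $1/\log m$, where $m$ is the number of cells. We do not establish a matching upper rate, and we do not address computation.

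Hu and Schennach (2008) identify latent-variable models from repeated measurements, and Arkhangelsky and Imbens (2024) adjust for group effects through an exponential family for treatments and covariates. Both impose their restrictions on all competing models. Closer to our argument is the literature on mixtures with grouped samples. Vandermeulen and Scott (2019) show that four observations per group determine a finite mixture with linearly independent components. They show that two suffice under joint irreducibility, a condition that already fails for three normal distributions with a common variance. Newman (2026) extends this line of work to general mixing laws, calls uniqueness among all of them *rigidity*, and notes that completeness does not deliver it with three observations.

Our Theorem 2 is a rigidity result. We claim no novelty for its four-observation case. Nor do we claim the special case of normal pairs, which can be deduced from Cramér's decomposition theorem and the extremality of Gaussians recorded by Jaming et al. (2009, Proposition 4.1). Our Phragmén–Lindelöf step resembles an argument in that paper. To our knowledge, the two- and three-observation cases for general exponential families and the classification for treatment effects are new.

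Section 2 gives the setup, and Section 3 explains the main idea through an explicit second-order bound. Section 4 contains the identification results and Section 5 treats inference. The appendices contain the remaining proofs.

## 2 Setup

We observe $m$ cells with $q$ units each. For every unit we see $Z=(Y,D)$, where $D\in\{0,1\}$ and $Y=Y(D)$. Outcomes are normalized to lie in $[0,1]$. Let $\mathcal P$ be the set of probability measures on $[0,1]$, with the weak topology. We write $F(g)=\int g\,dF$.

The *type* of a cell is a point $\omega=(p,F_0,F_1)$ of the compact space $\Omega=[0,1]\times\mathcal P\times\mathcal P$. Our only maintained assumption restates that of LW.

**Assumption 1.** Given the cell types, units are independent. In a cell of type $\omega$, we have $D\sim\text{Bernoulli}(p)$, $Y(d)\sim F_d$, and $D$ is independent of $(Y(0),Y(1))$.

A unit in such a cell has the law $R_\omega$ given by
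$$R_\omega(dy,1)=pF_1(dy),\qquad R_\omega(dy,0)=(1-p)F_0(dy).$$
The cell's treatment effect is $\tau(\omega)=\int y\,dF_1-\int y\,dF_0$.

### 2.1 Identified sets

A *population* is a probability measure $\Pi$ on $\Omega$. Its ATE and the law of the data from one cell are
$$\mathrm{ATE}(\Pi)=\int\tau\,d\Pi,\qquad P^q_\Pi=\int R_\omega^{\otimes q}\,\Pi(d\omega).$$
A population $\Pi'$ is *$q$-equivalent* to $\Pi$ if $P^q_{\Pi'}=P^q_\Pi$. The identified set $\Theta_q(\Pi)$ collects the ATEs of all $q$-equivalent populations. These sets decrease with $q$. Our object of interest is
$$q^*(\Pi)=\min\{q\ge1:\ \Theta_q(\Pi)\text{ is a single point}\},\qquad \min\emptyset=\infty .$$

### 2.2 Pooling treatments and pooling outcomes

A *lower bound of order $q$* is a bounded measurable function $L(Z_1,\dots,Z_q)$ with $R_\omega^{\otimes q}(L)\le\tau(\omega)$ for every $\omega\in\Omega$. Upper bounds $U$ are defined in the same way. We say that a bound *pools only treatments* if it is a function of $(Y_1,D_1,\dots,D_q)$, or an average of such functions over permutations of the units. The bounds of LW are of this kind. Once outcomes may be pooled too, no information is lost.

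**Proposition 1.** *The set $\Theta_q(\Pi)$ is a compact interval. Its endpoints are $\sup_L P^q_\Pi(L)$ and $\inf_U P^q_\Pi(U)$, taken over continuous lower and upper bounds of order $q$.*

## 3 Main idea for second-order bounds on $\mathbb E[Y(1)]$

Consider a pair of units. If one is treated and the other is not, the pair reveals an outcome from each arm of the same cell. The next bound uses the two together.

**Proposition 2.** *Let $\lambda,\kappa:[0,1]\to[0,\infty)$ be bounded and measurable, and set*
$$\begin{aligned}B={}&D_1(2-D_2)Y_1+2D_1(1-D_2)\sqrt{\lambda(Y_1)\{Y_1+\kappa(Y_2)\}}\\&-D_1D_2\,\lambda(Y_1)-(1-D_1)(1-D_2)\,\kappa(Y_2).\end{aligned}$$
*Then, for every type,*
$$\int y\,dF_1-R_\omega^{\otimes2}(B)=\iint\Big\{p\sqrt{\lambda(y_1)}-(1-p)\sqrt{y_1+\kappa(y_0)}\Big\}^2F_0(dy_0)F_1(dy_1)\ \ge0.\tag{1}$$

This follows by expanding the square, because the first term of $B$ has mean $\{1-(1-p)^2\}\int y\,dF_1$. Taking $\kappa=0$ and $\lambda(y)=y(1-p_*)^2/p_*^2$ gives $B=D_1Y_1(2p_*-D_2)/p_*^2$. This is the second-order bound of LW with reference score $p_*$.

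Other choices can accommodate a continuum of propensity scores. Suppose outcomes are free of noise, so that $F_d=\delta_{y_d}$, and suppose
$$\log\frac p{1-p}=g_0(y_0)+g_1(y_1)$$
with $g_0,g_1$ bounded. Take $\lambda=Ne^{-2g_1}$ and $\kappa=Ne^{2g_0}$. Then $p\sqrt\lambda=(1-p)\sqrt\kappa$, and the gap in (1) is at most $1/(4\kappa)=O(1/N)$. So pairs give arbitrarily tight bounds when the log-odds are additive.

With noisy outcomes this construction is no longer tight, because an outcome does not reveal the cell mean. The next section shows that, for identification, the noise can nevertheless cost nothing.

**Remark 1.** Theorem 1 of LW states that every undominated bound $B(Y_1,D_1,D_2)$ has a constant reference score. In fact $p_*\in(0,1)$ may depend on $Y_1$. With degenerate outcomes the gap is then $y_1\{1-p/p_*(y_1)\}^2$. The gap of a valid competitor that is at least as good is a nonnegative quadratic in $p$ lying below this one, hence a multiple of it. At $p=0$, validity forces that gap to be at least $y_1$, so the two gaps agree. By linearity they agree for all outcome distributions. We do not use that theorem below.

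## 4 Generalizations to noisy outcomes and higher order

### 4.1 The populations considered

Let $\nu\in\mathcal P$ be nondegenerate, and let $T$ be real-valued and strictly monotone on a Borel set that carries $\nu$. Define
$$G_\eta(dy)=\exp\{\eta T(y)-\psi(\eta)\}\,\nu(dy),\qquad\eta\in K,$$
where $K$ is a nondegenerate compact interval in the interior of the natural parameter space. The mean $\mu(\eta)=\int y\,dG_\eta$ has derivative $\mathrm{Cov}_\eta(Y,T(Y))\ne0$, so $\eta$ is a relabeling of the cell mean.

Let $S$ be the support of $T(Y)$ under $\nu$. We distinguish three cases and attach a number $q_0$ to each.

- **(L)** $S=\mathbb R$, and $q_0=2$. Examples are the beta family with fixed precision and any bounded increasing transformation of a normal variable with fixed variance.
- **(H)** $S=[t_0,\infty)$ or $S=\{t_0,t_0+1,\dots\}$, and $q_0=3$. Examples are transformed Poisson variables and transformed gamma variables with fixed shape.
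- **(I)** $S$ is a compact interval, and $q_0=4$. An example is the truncated normal family with fixed scale.

The following conditions describe the true population. They are never imposed on its competitors.

**Condition 1.** Almost surely under $\Pi$, we have $F_0=G_{\eta_0}$ and $F_1=G_{\eta_1}$ for some $(\eta_0,\eta_1)\in K^2$.

**Condition 2.** Almost surely $p=\pi(\eta_0,\eta_1)$, where $\pi:K^2\to(0,1)$ is continuous and not constant. The law of $(\eta_0,\eta_1)$ dominates a positive multiple of Lebesgue measure on $K^2$.

A constant $\pi$ is excluded because the second-order bounds of LW already identify the ATE in that case. Otherwise, pooling treatments is never enough.

**Proposition 3.** *Let Conditions 1 and 2 hold. For each $q$ there is $c_q>0$ such that $P^q_\Pi(U-L)\ge c_q$ for all bounds $L,U$ of order $q$ that pool only treatments.*

### 4.2 The minimal cell size

Call $\pi$ *additive* if $\log\{\pi/(1-\pi)\}=g_0(\eta_0)+g_1(\eta_1)$ for some functions $g_0,g_1$.

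**Theorem 1.** *Let Conditions 1 and 2 hold. Then $q^*(\Pi)$ takes the following values.*

| Support of $T(Y)$ | $\pi$ additive | $\pi$ not additive |
|---|---|---|
| (L) the real line | 2 | 3 |
| (H) a half-line | 3 | 3 |
| (I) a compact interval | 4 | 4 |

*For $q\ge q^*(\Pi)$, the only population that is $q$-equivalent to $\Pi$ is $\Pi$ itself.*

*If instead outcomes are binary, then $q^*(\Pi)=\infty$, unless $\pi$, $\mu(\eta_0)$ and $\mu(\eta_1)$ satisfy a nontrivial polynomial equation on $K^2$.*

At order $q^*$, the effect on the treated and both potential outcome distributions are therefore identified as well. By Proposition 1, there are bounds of order $q^*$ that are valid for every cell type and whose expected width under $\Pi$ is arbitrarily small.

For the example in the introduction, let $\pi=\Lambda\big(c\{\mu(\eta_1)-\mu(\eta_0)\}\big)$ with $c\ne0$. This is additive when $\Lambda$ is the logistic distribution function, and it is not additive when $\Lambda$ is the normal one.

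### 4.3 Why the noise can be removed

The main step is that $q_0$ observations certify the exponential family.

**Theorem 2.** *In cases (L), (H) and (I), let $\rho$ be a finite measure on $K$ and $M$ a finite measure on $\mathcal P$. If*
$$\int F^{\otimes q_0}\,M(dF)=\int G_\eta^{\otimes q_0}\,\rho(d\eta),$$
*then $M$ is the image of $\rho$ under $\eta\mapsto G_\eta$.*

**Remark 2.** The number $q_0$ is four minus the number of infinite ends of $S$. As a heuristic, consider the line through $G_\eta$ and $G_{\eta'}$ in the space of signed measures. A nonnegative polynomial that vanishes at two interior points of a line has degree at least four. Each infinite end of $S$ makes one likelihood ratio unbounded, so that the probability measures on the line stop at one of the two points. A simple zero then replaces a double zero.

Theorem 2 yields the whole class of equivalent populations, without any restriction on the propensity score.

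**Theorem 3.** *Let Condition 1 hold in case (L), (H) or (I), and let $q\ge q_0$. A population $\Pi'$ is $q$-equivalent to $\Pi$ if and only if the following both hold.*

*(a) Almost surely under $\Pi'$, we have $F_1=G_{\eta_1}$ for some $\eta_1\in K$ when $p>0$, and $F_0=G_{\eta_0}$ for some $\eta_0\in K$ when $p<1$.*

*(b) For all $k\le q$, all $0<j<k$ and all bounded measurable $\phi$, the expectations*
$$\mathbb E[p^k\phi(\eta_1)],\qquad\mathbb E[(1-p)^k\phi(\eta_0)],\qquad\mathbb E[p^j(1-p)^{k-j}\phi(\eta_0,\eta_1)]$$
*are the same under $\Pi'$ and $\Pi$.*

In words, it is as if each treated unit revealed $\eta_1$ and each untreated unit revealed $\eta_0$. The identification half of Theorem 1 follows, under weaker conditions.

**Corollary 1.** *Let Condition 1 hold in case (L), (H) or (I), and let $p=\pi(\eta_0,\eta_1)$ for a measurable $\pi:K^2\to(0,1)$. Then $\Pi$ is the only $q$-equivalent population if either*

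*(i) $q\ge\max\{3,q_0\}$, or*

*(ii) case (L) holds, $q\ge2$, and $\pi$ is additive with $g_0,g_1$ bounded and measurable.*

Part (i) allows the propensity score to come arbitrarily close to zero and one. Part (ii) covers any score that is bounded away from zero and one and depends only on the cell's mean untreated outcome.

## 5 Confidence intervals

As in LW, we condition on the cell types $\omega_1,\dots,\omega_m$. Let $\Pi_m$ be their empirical distribution, so that the estimand is $\mathrm{ATE}(\Pi_m)$. Let $\hat P$ be the empirical distribution of the $m$ observed $q$-tuples.

Fix a sequence $h_1,h_2,\dots$ that is dense in the unit ball of the continuous functions on $([0,1]\times\{0,1\})^q$, and put $d(P,P')=\sum_j2^{-j}|P(h_j)-P'(h_j)|$. Define
$$\mathrm{CI}=\Big\{\mathrm{ATE}(\Pi'):\ d(P^q_{\Pi'},\hat P)\le\frac{1+\sqrt{2\log(1/\alpha)}}{\sqrt m}\Big\},$$
where $\Pi'$ ranges over all populations. This is an instance of the localization method of Ignatiadis and Wager (2022). It uses neither a reference score nor an exponential family.

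**Theorem 4.** *Under Assumption 1, $\mathrm{CI}$ contains $\mathrm{ATE}(\Pi_m)$ with probability at least $1-\alpha$, for every $m$ and all cell types. If $\Pi_m\to\Pi$ weakly, then for each $\varepsilon>0$ the interval lies within $\varepsilon$ of $\Theta_q(\Pi)$ with probability tending to one. In particular, it shrinks to a point when $q\ge q^*(\Pi)$.*

Identification from pairs rests on the tails of $T(Y)$, and this has a price.

**Proposition 4.** *Let Conditions 1 and 2 hold in case (L), and let $q=2$. There is $c>0$ with the following property. Take any interval with coverage at least $1-\alpha$ for all cell types. When the types are drawn independently from $\Pi$, its length exceeds $c(\log m)^{-3}$ with probability at least $1-2\alpha-o(1)$.*

## Appendix

## A Proofs for Section 2

**Proof of Proposition 1.** The set of populations is convex and weakly compact. The maps $\Pi'\mapsto P^q_{\Pi'}$ and $\Pi'\mapsto\mathrm{ATE}(\Pi')$ are affine and continuous. Hence $\Theta_q(\Pi)$ is a compact interval.

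Let $h$ range over continuous functions of $(Z_1,\dots,Z_q)$. By the minimax theorem of Sion (1958),
$$\begin{aligned}\min\Theta_q(\Pi)&=\min_{\Pi'}\sup_h\{\mathrm{ATE}(\Pi')+P^q_\Pi(h)-P^q_{\Pi'}(h)\}\\&=\sup_h\Big\{P^q_\Pi(h)+\min_\omega[\tau(\omega)-R_\omega^{\otimes q}(h)]\Big\}.\end{aligned}$$
Adding the inner minimum to $h$ produces a continuous lower bound whose expectation is the last expression in braces. No lower bound has expectation above $\min\Theta_q(\Pi)$. The upper endpoint is symmetric. ∎

## B Proofs for Section 4

### B.1 Pooling only treatments

**Proof of Proposition 3.** Replace each cell by one of type $(p,\delta_{y_0},\delta_{y_1})$, with $y_d$ drawn independently from $F_d$. This does not change the law of $(Y_1,D_1,\dots,D_q)$.

Let $H$ be the measure with $\nu$-density $\min_{\eta\in K}e^{\eta T-\psi(\eta)}$. It has mass $\gamma>0$. Let $\Gamma$ be the law of $p$. In the new population, the law of $(p,y_0,y_1)$ dominates $\Gamma\otimes H\otimes H$.

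By Condition 2, $\Gamma$ is supported on a nondegenerate compact subinterval of $(0,1)$ and has infinite support. Gauss–Radau quadrature with a fixed node at zero (Gautschi, 2004) then gives a probability measure $\Gamma'$ on $[0,1]$ with the same first $q$ moments and with $\Gamma'(\{0\})>0$.

Replace $\Gamma\otimes H\otimes H$ by $\Gamma'\otimes H\otimes H$. Given $(y_0,y_1)$, the law of $(Y_1,D_1,\dots,D_q)$ is a polynomial in $p$ of degree at most $q$, so it is again unchanged. In the cells with $p=0$ we may now set $F_1=\delta_0$ or $F_1=\delta_1$. The two resulting ATEs differ by $c_q=\gamma^2\Gamma'(\{0\})$, and both lie between $P^q_\Pi(L)$ and $P^q_\Pi(U)$. ∎

### B.2 Rigidity

For $z\in\mathbb C$ put $e_z(\eta)=e^{\eta z-\psi(\eta)}$, and let $u(\eta)=e^\eta$. Let $\mathcal A\subset C(K)$ be the space of functions $\eta\mapsto G_\eta(g)$ with $g$ bounded and measurable.

**Lemma 1.** *For $t\in S$, the function $e_t$ is a uniform limit of functions $\eta\mapsto G_\eta(g)$ with $g\ge0$. In cases (L), (H) and (I), the space $\mathcal A$ is dense in $C(K)$.*

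**Proof.** For the first claim, take $g=\mathbf 1\{|T-t|<\epsilon\}/\nu(|T-t|<\epsilon)$ and let $\epsilon\to0$.

In cases (L) and (H), the closure of $\mathcal A$ therefore contains $e_tu^n$ for a fixed $t$ and all $n\ge0$. In case (I), differentiation at an interior point $t$ of $S$ shows that it contains $e_t\eta^n$ for all $n\ge0$. Since $e_t>0$, the Weierstrass theorem gives density. ∎

**Proof of Theorem 2.** The hypothesis gives, for $k\le q_0$ and bounded measurable $g_i$,
$$\int\prod_{i=1}^kF(g_i)\,M(dF)=\int\prod_{i=1}^kG_\eta(g_i)\,\rho(d\eta).\tag{2}$$
Consider the map that sends the function $\eta\mapsto G_\eta(g)$ to the function $F\mapsto F(g)$. By (2) with $k=2$ and Lemma 1, it extends to a linear isometry $J:L^2(\rho)\to L^2(M)$. We have $J1=1$, and $Je_t\ge0$ for $t\in S$. We extend $J$ linearly to complex functions.

It suffices to find a measurable $\sigma:\mathcal P\to K$ such that
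$$J\phi=\phi(\sigma)\quad\text{for all }\phi\in C(K).\tag{3}$$
Indeed, (3) gives $F(g)=G_{\sigma(F)}(g)$ almost everywhere for each $g$. A countable determining class of functions $g$ then gives $F=G_{\sigma(F)}$ almost everywhere. Also, $\int\phi(\sigma)\,dM=\langle J\phi,J1\rangle=\int\phi\,d\rho$.

*Case (L).* The function $A(z)=Je_z$ is entire with values in $L^2(M)$. It satisfies $\|A(z)\|\le Ce^{w|\mathrm{Re}\,z|}$, where $w=\max_{\eta\in K}|\eta|$. Fix an integer $n$ and a measurable set $V\subset\mathcal P$, and define
$$h(z)=\int_VA(n+z)A(n-z)\,dM .$$
This function is entire. By the Cauchy–Schwarz inequality, $|h(z)|\le C_ne^{2w|\mathrm{Re}\,z|}$, so $h$ is of exponential type and bounded on the imaginary axis.

For real $z$ the integrand is nonnegative, because $S=\mathbb R$. Enlarging $V$ to $\mathcal P$ gives
$$0\le h(z)\le\int e_{n+z}e_{n-z}\,d\rho=\int e_n^2\,d\rho .$$
So $h$ is bounded on both axes. By the Phragmén–Lindelöf principle it is bounded in each quadrant, and by Liouville's theorem it is constant.

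Write $a_n=A(n)$. Since $h(1)=h(0)$ for every $V$, we have almost everywhere
$$a_{n+1}a_{n-1}=a_n^2\qquad\text{for all }n\in\mathbb Z .$$
Such a nonnegative sequence is either identically zero or positive and geometric. Thus $a_n=a_0v^n$ for a measurable $v>0$, which we set equal to a fixed point of $e^K$ where $a_0=0$.

Now $\int a_0^2v^n\,dM=\int a_0a_n\,dM=\int e_0^2u^n\,d\rho$ for all $n\ge0$. A compactly supported measure is determined by its moments, so $v\in e^K$ almost everywhere. Put $\sigma=\log v$.

For polynomials $Q$ we have $J(e_0Q(u))=a_0Q(v)$. Uniform approximation gives $J(e_0\phi)=a_0\phi(\sigma)$ for all $\phi\in C(K)$. The choice $\phi=1/e_0$ shows that $a_0=e_0(\sigma)$, and (3) follows.

*Case (H).* Put $b=e_{t_0}$ and $a_n=J(bu^n)$ for $n\ge0$. Then $a_n\ge0$, since $t_0+n\in S$. By (2) with $k=3$ and Lemma 1,
$$\int a_n(J\phi)^2\,dM\le\int bu^n\phi^2\,d\rho\tag{4}$$
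holds with equality for $\phi\in\mathcal A$. By Fatou's lemma, the inequality holds for all real $\phi\in L^2(\rho)$.

Let $v=\limsup_na_n^{1/n}$ and fix $c>0$. We prove two claims.

*Claim 1. If $\phi$ vanishes on $\{u>c\}$, then $J\phi=0$ almost everywhere on $\{v>c\}$.* For $c'>c$, inequality (4) shows that $(J\phi)^2\sum_na_n/(c')^n$ is integrable. The series diverges on $\{v>c'\}$, so $J\phi$ vanishes there. Now let $c'\downarrow c$.

*Claim 2. If $\phi$ vanishes on $\{u\le c\}$, then $J\phi=0$ almost everywhere on $\{v<c\}$.* By density we may take $\phi=b\,\chi(u)$, with $\chi$ continuous on $[0,\infty)$ and zero on $[0,c]$.

We use Mergelyan's theorem (Rudin, 1987, Theorem 20.5): on a compact planar set with connected complement, a continuous function that is holomorphic in the interior is a uniform limit of polynomials. Apply it to the set $\{|z|\le c\}\cup[c,\,c+\max u]$ and to the function that equals zero on the disc and $\chi$ on the segment. Let $Q_k$ be the approximating polynomials.

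By Cauchy's estimate, the $n$th coefficient of $Q_k$ is at most $\epsilon_kc^{-n}$ in modulus, where $\epsilon_k\to0$. Hence
$$|J(bQ_k(u))|\le\epsilon_k\sum_na_nc^{-n}\to0\quad\text{on }\{v<c\}.$$
Since $J(bQ_k(u))\to J\phi$ in $L^2(M)$, the claim follows.

We have $J\mathbf 1\{u\le c\}+J\mathbf 1\{u>c\}=1$. The two claims therefore give
$$J\mathbf 1\{u\le c\}=\mathbf 1\{v\le c\}$$
whenever $M(v=c)=0$, which excludes only countably many $c$. Taking $c$ outside $e^K$ shows that $v\in e^K$ almost everywhere. Uniform approximation by step functions gives (3) with $\sigma=\log v$.

*Case (I).* By (2) with $k=4$, the map $J$ preserves $L^4$ norms on $\mathcal A$. By Lemma 1, it follows that
$$\int\prod_{i=1}^4J\phi_i\,dM=\int\prod_{i=1}^4\phi_i\,d\rho\qquad\text{for all }\phi_i\in C(K).$$
Expanding the square gives $\int\{J\phi\,J\chi-J(\phi\chi)\}^2dM=0$, so $J$ is multiplicative on $C(K)$.

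Let $\sigma$ be the image under $J$ of the function $\eta\mapsto\eta$. Then $JQ=Q(\sigma)$ for polynomials $Q$. So $\sigma$ has the moments of $\rho$, and hence takes values in $K$. Uniform approximation gives (3). ∎

### B.3 Equivalent populations

**Proof of Theorem 3.** Suppose that $\Pi'$ is $q$-equivalent to $\Pi$. On the event that all $q$ units are treated, we obtain
$$\int p^qF_1^{\otimes q}\,d\Pi'=\int p^qG_{\eta_1}^{\otimes q}\,d\Pi .$$
Marginalize to $q_0$ coordinates and apply Theorem 2, with $M$ the image of $p^q\Pi'$ under $F_1$. This gives the statement about $F_1$ in (a). The statement about $F_0$ is symmetric.

For (b), consider the event that the first $j$ of $k$ units are treated and the others are not. Using one treated and one untreated outcome shows that
$$\mathbb E[p^j(1-p)^{k-j}G_{\eta_1}(g)G_{\eta_0}(g')]$$
is the same in both populations. By Lemma 1 and the Stone–Weierstrass theorem, the products $G_{\eta_1}(g)G_{\eta_0}(g')$ span a dense subspace of $C(K^2)$. This proves the third equality in (b). The first two follow in the same way, using a single outcome.

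Conversely, (a) and (b) with $k=q$ determine the law of the outcomes on every treatment pattern. ∎

**Proof of Corollary 1.** Let $\Pi'$ be $q$-equivalent to $\Pi$, and write $\mathbb E'$ for expectation under $\Pi'$. Put $o=\pi/(1-\pi)$. Theorem 3(b) extends to nonnegative $\phi$ by monotone convergence.

For (i), use $k=3$. Under $\Pi$, both $o\,p^2(1-p)$ and $o^2p(1-p)^2$ equal $p^3$. Therefore
$$\begin{aligned}\mathbb E'\big[\mathbf 1\{0<p<1\}\,p\,\{p-o(1-p)\}^2\big]&=\{\mathbb Ep^3-\Pi'(p=1)\}-2\,\mathbb Ep^3+\mathbb Ep^3\\&=-\Pi'(p=1).\end{aligned}$$
The left side is nonnegative. Hence $\Pi'(p=1)=0$, and $p=\pi(\eta_0,\eta_1)$ almost surely on $\{0<p<1\}$. Interchanging the arms gives $\Pi'(p=0)=0$.

For (ii), use $k=2$. Expanding the square shows that
$$\mathbb E'\big[\{p\,e^{-g_1(\eta_1)}-(1-p)e^{g_0(\eta_0)}\}^2\big]$$
equals its value under $\Pi$, which is zero. Here a term whose $\eta_d$ is undefined has coefficient zero. Again $0<p<1$ and $p=\pi(\eta_0,\eta_1)$ almost surely under $\Pi'$.

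In both cases, apply Theorem 3(b) with $k=2$ to $\phi/\{\pi(1-\pi)\}$. It shows that $(\eta_0,\eta_1)$ has the same law under $\Pi'$ and $\Pi$. Thus $\Pi'=\Pi$. ∎

### B.4 The minimal cell size

**Proof of Theorem 1.** If the continuous function $\pi$ is additive, then $g_0$ and $g_1$ are continuous. Corollary 1 thus gives uniqueness at the orders in the table. It remains to rule out smaller orders.

We use the following observation. Suppose a signed measure $\Xi$ on $\Omega$ satisfies $\int R_\omega^{\otimes q}\,d\Xi=0$ and has negative part at most $C\Pi$. Then $\Pi+\Xi/C$ is a $q$-equivalent population.

*Step 1: one unit is never enough.* Split each cell into a cell with propensity score one, with weight $p$, and a cell with propensity score zero, with weight $1-p$. This preserves $P^1_\Pi$ and leaves one outcome distribution in each cell free.

*Step 2: pairs are not enough if $\pi$ is not additive.* Let $o=\pi/(1-\pi)$. Non-additivity means that some cross ratio of $o$ differs from one. By continuity and relabeling, there are interior points $a_1,a_2,b_1,b_2$ of $K$ such that $o_{ij}=o(a_i,b_j)$ satisfies $o_{11}o_{22}<o_{12}o_{21}$.

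Choose $x,z>0$ with $(o_{22}/o_{21})^2<z/x<(o_{12}/o_{11})^2$, and set
$$\xi_{11}=x,\qquad\xi_{21}=-x,\qquad\xi_{12}=-z,\qquad\xi_{22}=z .$$
Then $\sum_i\xi_{ij}=0$ for each $j$, and $\sum_j\xi_{ij}/o_{ij}^2>0$ for each $i$. After scaling $(x,z)$ down, we have $o_{ij}+\xi_{ij}>0$ and
$$r_i:=\sum_j\Big\{\frac1{o_{ij}}-\frac1{o_{ij}+\xi_{ij}}\Big\}>0,\qquad i=1,2 .$$
For $s\in[0,h]^2$ with $h$ small, these inequalities persist when $(a_i,b_j)$ is replaced by $\eta^{ij}=(a_i+s_0,\,b_j+s_1)$. From now on $o_{ij}$ and $r_i$ are evaluated at the shifted points.

Let $W(\eta,o)$ be the measure with mass $(1+o)^2/o$ at the type $\big(o/(1+o),G_{\eta_0},G_{\eta_1}\big)$. Its integrals of $p^2$, $p(1-p)$ and $(1-p)^2$ are $o$, $1$ and $1/o$. For any $F\in\mathcal P$, define
$$\Xi_F=\int_{[0,h]^2}\Big\{\sum_{i,j}\big[W(\eta^{ij},o_{ij}+\xi_{ij})-W(\eta^{ij},o_{ij})\big]+\sum_ir_i\,\delta_{(0,\,G_{a_i+s_0},\,F)}\Big\}\,ds .$$

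We check the three kinds of pairs. The law of discordant pairs is unchanged, because each $W$ contributes weight one. The law of treated pairs is unchanged, because $\sum_i\xi_{ij}=0$. The law of untreated pairs is unchanged, by the definition of $r_i$.

By Condition 2, the negative part of $\Xi_F$ is at most $C\Pi$, with $C$ independent of $F$. The choices $F=\delta_0$ and $F=\delta_1$ give 2-equivalent populations with different ATEs.

*Step 3: $q=2$ is not enough in case (H), and $q=3$ is not enough in case (I).* After interchanging the arms if necessary, $\pi$ is not constant in its second argument. For $\delta>0$, write
$$p=\pi(\eta_0,\eta_1),\qquad p'=\pi(\eta_0,\eta_1-\delta),\qquad\Delta=p'-p .$$
We can choose $\delta$ and an open box $\mathcal B$ of values of $\eta$ on which $\Delta$ is defined and has a constant nonzero sign.

For $\eta\in\mathcal B$, let $\omega_t=(p_t,G_{\eta_0},F_{1,t})$, where
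$$p_t=p+t\Delta,\qquad F_{1,t}=\frac{(1-t)\,p\,G_{\eta_1}+t\,p'\,G_{\eta_1-\delta}}{p_t}.\tag{5}$$
Then $R_{\omega_t}$ is affine in $t$.

The likelihood ratio $dG_{\eta_1-\delta}/dG_{\eta_1}$ is proportional to $e^{-\delta T}$. It is uniformly bounded in case (H), and it is also uniformly bounded away from zero in case (I). So there is $s>0$ such that $\omega_t$ is a type with $0<p_t<1$ for all $t\in[-s,1]$ in case (H), and for all $t\in[-s,1+s]$ in case (I).

Take the $q+2$ nodes $t_j$ given by $(-s,0,\tfrac12,1)$ when $q=2$, and by $(-s,0,\tfrac12,1,1+s)$ when $q=3$. The divided-difference weights $c_j=\pm\prod_{l\ne j}(t_j-t_l)^{-1}$ annihilate polynomials of degree at most $q$, and they alternate in sign. Choose the overall sign so that the negative weights are exactly those at $0$ and $1$. A similar device appears in Vandermeulen and Scott (2019). Put
$$\Xi=\int_{\mathcal B}\sum_jc_j\,\delta_{\omega_{t_j}(\eta)}\,d\eta .\tag{6}$$
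Since $R_{\omega_t}^{\otimes q}$ has degree at most $q$ in $t$, we have $\int R_\omega^{\otimes q}\,d\Xi=0$. By Condition 2, the negative part of $\Xi$ is at most a multiple of $\Pi$.

Finally,
$$\tau(\omega_t)=\tau(\omega_0)+p'\{\mu(\eta_1-\delta)-\mu(\eta_1)\}\,\frac t{p_t},\qquad\frac t{p_t}=\frac{1-p/p_t}{\Delta}.$$
The divided difference of $1/p_t$ on our nodes is $(-\Delta)^{q+1}/\prod_jp_{t_j}$. Therefore
$$\sum_jc_j\tau(\omega_{t_j})=\pm\,\frac{p\,p'\{\mu(\eta_1-\delta)-\mu(\eta_1)\}\,\Delta^q}{\prod_jp_{t_j}},\tag{7}$$
where the sign $\pm$ does not depend on $\eta$. The right side has a constant nonzero sign on $\mathcal B$. Hence $\int\tau\,d\Xi\neq0$, and the ATE is not identified.

*Step 4: binary outcomes.* Write $\mu_d=\mu(\eta_d)$. The coordinates of $R_\omega$ are
$$p\mu_1,\qquad p(1-\mu_1),\qquad(1-p)\mu_0,\qquad(1-p)(1-\mu_0).$$
Let $r$ be the residual from projecting $\tau$, in $L^2(\Pi)$, onto the polynomials of degree at most $q$ in these coordinates. It is bounded on the support of $\Pi$.

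If $r\ne0$, then $(1+\epsilon r)\Pi$ is $q$-equivalent to $\Pi$ for small $\epsilon$. Its ATE differs from that of $\Pi$ by $\epsilon\int r^2d\Pi$.

If $r=0$, then by continuity $\mu_1-\mu_0$ equals such a polynomial on all of $K^2$, with $p=\pi$. This polynomial equation in $(p,\mu_0,\mu_1)$ is nontrivial, because at $p=0$ the four coordinates do not involve $\mu_1$. ∎

## C Proofs for Section 5

**Proof of Theorem 4.** The mean of $\hat P$ is $P^q_{\Pi_m}$, and each $\hat P(h_j)$ has variance at most $1/m$. Hence $\mathbb E\,d(\hat P,P^q_{\Pi_m})\le m^{-1/2}$.

Changing one cell changes this distance by at most $2/m$. By McDiarmid's bounded-differences inequality, it exceeds its mean by more than $t$ with probability at most $e^{-mt^2/2}$. So $\Pi_m$ satisfies the constraint defining $\mathrm{CI}$ with probability at least $1-\alpha$.

If $\Pi_m\to\Pi$, then $d(\hat P,P^q_\Pi)\to0$ in probability. Consider any sequence of populations $\Pi'_k$ with $d(P^q_{\Pi'_k},P^q_\Pi)\to0$. Every weak limit point of this sequence is $q$-equivalent to $\Pi$. By compactness, for each $\varepsilon>0$ there is thus $\delta>0$ such that $d(P^q_{\Pi'},P^q_\Pi)\le\delta$ places $\mathrm{ATE}(\Pi')$ within $\varepsilon$ of $\Theta_q(\Pi)$. The triangle inequality completes the proof. ∎

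**Proof of Proposition 4.** The constants $c,C>0$ below do not depend on $m$. Choose $\kappa>0$ such that $K+[-\kappa,\kappa]$ lies in the interior of the natural parameter space.

We use the construction (5)–(6) with $q=2$ and
$$\delta=\frac{\kappa}{2\log m},\qquad\mathcal B=\{\eta\in K^2:\eta_1-\delta\in K\}.$$
Fix $s>0$, independent of $m$, so small that $p_{-s}$ stays away from zero and one and $(1+s)p\ge e\,s\,p'$.

The only difficulty is that $F_{1,-s}$ is now a signed measure. Put $\ell=dG_{\eta_1-\delta}/dG_{\eta_1}$ and $k=\kappa/\delta=2\log m$. The negative part of $F_{1,-s}$ is carried by $\{\ell>e\}$. By Markov's inequality, its mass is at most
$$Ce^{-k}\int\ell^k\,dG_{\eta_1-\delta}=Cm^{-2}\exp\big\{\psi(\eta_1-\delta-\kappa)-\psi(\eta_1-\delta)+k[\psi(\eta_1)-\psi(\eta_1-\delta)]\big\}.$$
The exponential is bounded, so this is $O(m^{-2})$.

Replace $F_{1,-s}$ by its normalized positive part, and let $\Pi'=\Pi+\epsilon\Xi$ with $\epsilon>0$ small and fixed. Then $P^2_{\Pi'}$ and $P^2_\Pi$ are within $Cm^{-2}$ in total variation. For $q=2$ the expression (7) does not change sign, and $|\mu'|$ is bounded away from zero on $K$. Hence
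$$|\mathrm{ATE}(\Pi')-\mathrm{ATE}(\Pi)|\ge c\,\delta\int_{\mathcal B}\Delta^2\,d\eta-Cm^{-2}.$$

Since $\pi$ is continuous and not constant in its second argument, there are a box $\mathcal B_0$ and $h>0$ such that $|\pi(\eta_0,\eta_1-h')-\pi(\eta_0,\eta_1)|\ge c$ for all $\eta\in\mathcal B_0$ and all $h'$ near $h$. Take $h'=N\delta$ with $N=\lfloor h/\delta\rfloor$. Telescoping and the triangle inequality give $c\le N\|\Delta\|_{L^2(\mathcal B)}$. Thus $\int_{\mathcal B}\Delta^2\,d\eta\ge c\delta^2$, and the two ATEs differ by at least $c(\log m)^{-3}$ for large $m$.

Samples of $m$ cells drawn from $\Pi$ and from $\Pi'$ are $O(1/m)$ apart in total variation. In either population, the sample ATE is within $m^{-1/3}$ of the population ATE with probability tending to one. Under $\Pi$, a valid interval therefore comes within $m^{-1/3}$ of both population ATEs with probability at least $1-2\alpha-o(1)$. ∎
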